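# Nearly Sample-Optimal Samplizers for Fixed Inputs: Real Amplitudes, Conjugate Copies, and a $\sqrt d$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pure-state samplizer of Wang and Zhang replaces $Q$ queries to the reflection about an unknown state $\psi\in\mathbb C^d$ by $\Theta(Q^2/\delta)$ samples of $\psi$. This is optimal for error $\delta$ in diamond norm. We determine, up to a factor $O(\sqrt{\log d})$, how far it can be improved when the algorithm has a fixed input and only its output state must be reproduced, to trace distance $\delta\le 1/10$. If $\psi$ is real, or if samples of its complex conjugate are also given, then
$$O\Big(Q^2\min\Big\{1/\delta,\ \log(1/\delta)+\sqrt{d\log(1/\delta)}\Big\}\Big)$$
samples suffice, and we prove a worst-case lower bound within that factor. The two bounds match when $\delta\ge d^{-1/2}$ or $\delta\le e^{-d}$. In fixed dimension the cost is therefore $\Theta(Q^2\log(1/\delta))$, an exponential improvement in the dependence on precision. For complex states without conjugate samples, $\Omega(Q^2/\delta)$ samples remain necessary, even for one qubit and one output bit. All bounds count samples only, and our simulator is not claimed to be time-efficient.

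**Keywords:** samplizer, sample complexity, lower bounds, pure states, conjugate states, reflections.

## 1 Introduction

A samplizer turns an algorithm that queries an oracle for a quantum state into one that consumes copies of the state. For the reflection $R_\psi=I-2|\psi\rangle\langle\psi|$, Wang and Zhang [WZ24] showed that $Q$ queries can be simulated from $O(Q^2/\delta)$ samples with diamond-norm error $\delta$. They used this to estimate pure-state trace distance and fidelity optimally. They also proved a matching lower bound, whose hard instances are real single-qubit states.

The diamond norm asks for more than their application uses. Their estimator starts from a known state and a copy of an unknown one, and only its final state matters. The factor $1/\delta$ in their lower bound, by contrast, comes from composing simulators for consecutive parts of a circuit, which needs a guarantee on arbitrary inputs. This leaves a question:

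> *How many samples are needed to reproduce just the output of a $Q$-query algorithm?*

Repetition does not answer it. Majority voting makes a decision more reliable, but does not bring an output state or distribution closer to its target.

Let $\mathsf S_{\mathbb C}(Q,d,\delta)$ be the number of samples needed for trace distance $\delta$, in the worst case over algorithms and states. Let $\mathsf S_{\mathbb R}$ be the same quantity for states with real amplitudes, and $\mathsf S_*$ the number of pairs $\psi\otimes\bar\psi$ needed for arbitrary states (Definition 4.1). Throughout,
$$Q\ge1,\qquad d\ge 2,\qquad 0<\delta\le 1/10,\qquad L:=\ln(1/\delta),$$
and all implied constants are absolute.

**Theorem 1.1** (Real states and conjugate pairs; Theorems 7.1 and 8.7). *Both $\mathsf S_{\mathbb R}(Q,d,\delta)$ and $\mathsf S_*(Q,d,\delta)$ are*
$$O\Big(Q^2\min\Big\{\frac1\delta,\ L+\sqrt{dL}\Big\}\Big)\quad\text{and}\quad\Omega\Big(Q^2\min\Big\{\frac1\delta,\ L+\sqrt{\frac{dL}{\ln(2+d/L)}}\Big\}\Big).$$

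The result describes a threshold. With $kQ^2$ samples of a real state, the optimal worst-case error is $\Theta(1/k)$ for $1\le k\le\sqrt d/100$, so the samplizer of [WZ24] cannot be beaten there. For larger $k$ the error is $O(e^{-\Omega(k^2/(k+d))})$.

The remaining logarithmic gap cannot be closed by improving the upper bound for all $Q$.

**Theorem 1.2** (Two queries; Theorem 8.8). *If $\delta\le d^{-2}$, then $\mathsf S_{\mathbb R}(2,d,\delta)$ and $\mathsf S_*(2,d,\delta)$ are $\Theta(L+\sqrt{dL})$.*

Without real amplitudes or conjugate samples, there is no improvement.

**Theorem 1.3** (Complex states; Theorem 8.3). *$\mathsf S_{\mathbb C}(Q,d,\delta)=\Theta(Q^2/\delta)$. The lower bound holds for $d=2$ and an algorithm that outputs one bit.*

The same proof shows that the simulation of state-preparation queries by Tang, Wright and Zhandry [TWZ25] has optimal sample complexity, as their Remark 1.6 suggests (Corollary 8.4).

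**Table 1.** Samples needed to simulate $Q$ queries. Entries without a citation are proved here.

| States | Guarantee | Upper bound | Lower bound |
|---|---|---|---|
| Complex | Diamond norm | $O(Q^2/\delta)$ [WZ24] | $\Omega(Q^2/\delta)$ [WZ24] |
| Complex | Output | $O(Q^2/\delta)$ [WZ24] | $\Omega(Q^2/\delta)$ |
| Real or pairs, $\delta\ge d^{-1/2}$ | Output | $O(Q^2/\delta)$ [WZ24] | $\Omega(Q^2/\delta)$ |
| Real or pairs, $e^{-d}<\delta<d^{-1/2}$ | Output | $O(Q^2\sqrt{dL})$ | $\Omega\big(Q^2\sqrt{dL/\ln(2+d/L)}\big)$ |
| Real or pairs, $\delta\le e^{-d}$ | Output | $O(Q^2L)$ | $\Omega(Q^2L)$ |

**Organization of this paper.** Section 2 outlines the proofs, Section 3 discusses earlier work, and Section 4 fixes the model. Sections 5 and 6 build the simulator, and Section 7 assembles it. Section 8 proves the lower bounds.

## 2 Techniques

### 2.1 An exact but unphysical simulator

The reflection $R_\psi$ is a polynomial in the entries of $\psi$ and $\bar\psi$, and hence so is the purified output $\Phi$ of the algorithm. Samples of both states can be arranged into a phase-averaged coherent state, and coherent states are eigenvectors of the annihilation operators. Substituting these operators into $\Phi$ gives a linear map $W$ that produces the output exactly. However, $W$ is far from a contraction, so it is not a quantum operation.

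### 2.2 Normalizing on the discarded register

Any operator applied to the leftover samples leaves the output intact. We therefore look for $S\succeq0$ with $W^\dagger(I\otimes S)W\approx I$, and obtain it from a truncated Neumann series. The difficulty is positivity. We secure it with a moment bound, which shows that the correction needed to make the series positive has exponentially small expectation on every valid input.

The dimension enters only through Lemma 5.2. A query has one ket and one bra, and only one of the two has to pay for the dimension. This gives $\sqrt d$ where a direct estimate gives $d$.

### 2.3 Optimality

Our first hard instance is Grover's algorithm, near an angle at which it never accepts. After averaging over an unknown phase, a simulator's acceptance probability is essentially log-convex, so it cannot follow a double zero. A random real direction in high dimension hides almost as much as a random phase, which yields the threshold.

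Beyond the threshold we use analytic continuation. A good simulator would provide a slowly growing polynomial that approximates a function with a nearby pole.

## 3 Related Work

The samplizer was introduced in [WZ25] and specialized to pure states in [WZ24], building on density matrix exponentiation [LMR14, KLL+17]. State-preparation queries were simulated in [GZ25, TWZ25]. Lower bounds with dependence $1/\delta$ appear in [KLL+17, WZ24, SGSV24, AM26]; these concern implementing a channel on an arbitrary input. To our knowledge, $O(Q^2/\delta)$ was the best upper bound for general fixed-input algorithms, even for real states. Such tasks fall within the coherent inference framework of [LTHC26].

Exact simulation from copies is the subject of Bernoulli factories. Classical factories cannot produce a nonzero function with an interior zero [KO94], and they have exponentially decaying running-time tails for analytic functions bounded away from $0$ and $1$ [NP05]. Real quantum coins can produce interior zeros [DJR15], and factories with qubit outputs were characterized in [JZS17]. Lemma 8.2 is a quantitative form of the classical obstruction.

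Several of our ideas have precedents:

- Our series divides one Gram kernel by another, as in the conversion criteria of [CJW04, MS13].
- Quillen [Qui68] and Catlin and D'Angelo [CD96] obtain positivity of Hermitian forms by multiplying by a high power of the norm.
- Averaging over a phase shared by all samples is used in [GZ25, TWZ25].
- Conjugate samples are known to help in learning [KWM24].
- The scale $\sqrt d$ also governs distinguishing real from complex random states [NAB25].

## 4 Preliminaries

### 4.1 The model

A *$Q$-query algorithm* $\mathcal A$ is a finite-dimensional quantum circuit with a fixed initial state and at most $Q$ oracle gates. Each oracle gate either applies controlled-$R_\psi$ or appends a copy of $\psi$. Its output state is $\mathcal A(\psi)$. Trace distance is denoted by $\mathrm T$.

**Definition 4.1.** $\mathsf S_{\mathbb C}(Q,d,\delta)$ is the least $N$ such that every $Q$-query algorithm $\mathcal A$ has a channel $\mathcal E$, called a *simulator*, with
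$$\mathrm T\big(\mathcal E(|\psi\rangle\langle\psi|^{\otimes N}),\mathcal A(\psi)\big)\le\delta\quad\text{for all unit }\psi\in\mathbb C^d.$$
For $\mathsf S_{\mathbb R}$, this is required only for $\psi\in\mathbb R^d$. For $\mathsf S_*$, it is required for all $\psi$, but $\mathcal E$ receives $(\psi\otimes\bar\psi)^{\otimes N}$.

By [WZ24, Theorem 6.3], $Q$ controlled reflections can be simulated to diamond-norm error $\delta$ from $O(Q^2/\delta)$ samples. Hence
$$\tfrac12\mathsf S_{\mathbb R}\le\mathsf S_*\le\mathsf S_{\mathbb C}=O(Q^2/\delta).\tag{1}$$
For Theorems 1.1 and 1.2, it therefore suffices to bound $\mathsf S_*$ from above and $\mathsf S_{\mathbb R}$ from below.

### 4.2 Fock space

Let $\mathcal F=\bigoplus_{n\ge0}\mathrm{Sym}^n(\mathbb C^m)$, with annihilation operators $a=(a_1,\dots,a_m)$. Let $\mathcal F_{\le n}$ be the subspace with at most $n$ particles. For a parameter $\lambda>0$, the coherent state
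$$g_z=e^{-\lambda\|z\|^2/2}\bigoplus_{n\ge0}\sqrt{\lambda^n/n!}\;z^{\otimes n}$$
satisfies $a_lg_z=\sqrt\lambda z_lg_z$. There is a displacement unitary that maps the vacuum to $g_z$ and conjugates $a$ to $a+\sqrt\lambda z$.

In the Bargmann representation [Bar61], $\mathcal F$ is the space of entire functions that are square-integrable for the standard complex Gaussian measure, and $a_l=\partial_l$. If $\mathsf P$ is the orthogonal projection from $L^2$ onto $\mathcal F$, then
$$\partial_{l_1}\cdots\partial_{l_i}f=\mathsf P(\bar w_{l_1}\cdots\bar w_{l_i}f)\quad\text{for every polynomial }f.\tag{2}$$

### 4.3 Harmonics and polynomials

**Fact 4.2** (Gegenbauer expansion; see [AH12]). *Let $\mathcal H_\ell$ be the space of degree-$\ell$ spherical harmonics on the unit sphere of $\mathbb R^D$, $D\ge3$. Let $Y_\ell(\phi)\in\mathcal H_\ell$ be the normalized zonal harmonic with pole $\phi$. Then*
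$$\langle\phi,\phi'\rangle^r=\sum_{\ell+2j=r}c_{\ell,j}\langle Y_\ell(\phi),Y_\ell(\phi')\rangle,\qquad c_{\ell,j}=\frac{r!\,\Gamma(D/2)\dim\mathcal H_\ell}{2^r\,j!\,\Gamma(\ell+j+D/2)}.$$
*For uniform $\phi$, the average of $|Y_\ell(\phi)\rangle\langle Y_{\ell'}(\phi)|$ is $I/\dim\mathcal H_\ell$ if $\ell=\ell'$, and zero otherwise.*

**Fact 4.3** (Chebyshev growth). *If a complex polynomial of degree at most $J$ is bounded in modulus by $1$ on $[0,b]$, then it is bounded by $(4\zeta/b)^J$ at each real $\zeta\ge b$.*

## 5 Reflections as Polynomials

Fix a $Q$-query algorithm. After purification, it consists of oracle gates and fixed isometries, and it produces a unit vector $\Phi_\psi$ in a finite-dimensional space $\mathcal K$. It suffices to prepare $\Phi_\psi$.

### 5.1 A holomorphic extension

Let $m=2d$ and $z=(z_1,z_2)\in\mathbb C^d\oplus\mathbb C^d$. Replace each controlled reflection by
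$$O(z)=(z_2^{\mathsf T}z_1)I-2\,\Pi\otimes z_1z_2^{\mathsf T},$$
where $\Pi=|1\rangle\langle1|$ acts on the control. Replace each appended copy of $\psi$ by $z_1$. The circuit now computes a homogeneous polynomial $\Phi:\mathbb C^m\to\mathcal K$.

Call $z$ *valid for $\psi$* if $z=(e^{i\alpha}\psi,e^{i\alpha'}\bar\psi)$ for real $\alpha,\alpha'$. In that case $O(z)$ is $e^{i(\alpha+\alpha')}$ times controlled-$R_\psi$, so $\Phi(z)$ equals $\Phi_\psi$ up to a phase.

A *split monomial of degree $p$* is a map $P(h)=\beta(h^{\otimes i},h^{\otimes j})$ with $i+j=p$, where
$$\beta:(\mathbb C^m)^{\otimes i}\times(\mathbb C^m)^{\otimes j}\to\mathcal K$$
is bilinear and $\|\beta(\xi,\eta)\|\le\|\xi\|\|\eta\|$ for all $\xi,\eta$.

**Lemma 5.1.** *For valid $z$, there is a finite expansion*
$$\Phi(z+h)=\sum_\gamma c_\gamma P_\gamma(h)$$
*into split monomials of degrees $|\gamma|$, with $c_\gamma>0$. The only term of degree zero is $\Phi(z)$, with coefficient $1$. The polynomial $\sum_\gamma c_\gamma y^{|\gamma|}$ is coefficientwise at most $e^{6Qy}$.*

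*Proof.* We have
$$\begin{aligned}O(z+h)=O(z)&+\big[(z_2^{\mathsf T}h_1)I+(h_2^{\mathsf T}z_1)I-2\Pi\otimes h_1z_2^{\mathsf T}-2\Pi\otimes z_1h_2^{\mathsf T}\big]\\&+\big[(h_2^{\mathsf T}h_1)I-2\Pi\otimes h_1h_2^{\mathsf T}\big].\end{aligned}$$
Apart from the factors $2$, each term is a composition of contractions independent of $h$, *kets* $v\mapsto h\otimes v$, and *bras* $h^{\mathsf T}\otimes I$. The weights of the terms are counted by $1+6y+3y^2$, which is coefficientwise at most $e^{6y}$. An appended copy contributes $1+y$.

Multiply out the circuit. In a term with $i$ kets and $j$ bras, move the kets to the start and the bras to the end. What remains is a contraction $T:(\mathbb C^m)^{\otimes i}\to(\mathbb C^m)^{\otimes j}\otimes\mathcal K$. Take $\beta(\xi,\eta)=(\eta^{\mathsf T}\otimes I)T\xi$. ∎

### 5.2 Substituting annihilation operators

Since the $a_l$ commute, a polynomial $P:\mathbb C^m\to\mathcal K$ defines an operator $P(a):\mathcal F\to\mathcal K\otimes\mathcal F$. Put
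$$\nu(n)=\big(n(n+m)\big)^{1/4}.$$

**Lemma 5.2.** *If $P$ is a split monomial of degree $p$ and $n\ge1$, then $P(a)$ has norm at most $\nu(n)^p$ on $\mathcal F_{\le n}$.*

*Proof.* The definition is symmetric in the two arguments of $\beta$, so assume $i\le j$. Let $v\in\mathcal F_{\le n}$, and let $\nabla^jv$ be its tensor of $j$-th partial derivatives. By (2),
$$P(a)v=\mathsf P\big[w\mapsto\beta(\bar w^{\otimes i},\nabla^jv(w))\big].$$
Therefore
$$\|P(a)v\|^2\le\mathbb E_w\,\|w\|^{2i}\,\|\nabla^jv(w)\|^2 .$$
Homogeneous polynomials of different degrees are orthogonal under radial weights. On degree $s\le n-j$, the weight $\|w\|^{2i}$ multiplies the squared norm by $\prod_{l=0}^{i-1}(s+m+l)\le(n+m)^i$. Also $\mathbb E\|\nabla^jv\|^2\le n^j\|v\|^2$. Finally, $(n+m)^in^j\le\nu(n)^{2p}$ because $i\le j$. ∎

## 6 Samplizer for Fixed Inputs

### 6.1 Definition

Fix an integer $t\ge2$ and set
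$$\lambda=\big(48e\,Q\,\nu(2t)\big)^2=\Theta\big(Q^2\sqrt{t(t+d)}\big).\tag{3}$$
Define
$$W=\Phi(a/\sqrt\lambda),\qquad\mathcal W(X)=W^\dagger(I\otimes X)W,\qquad S_r=(\mathrm{id}-\mathcal W)^r(I).$$
Because $\Phi$ is homogeneous, each $S_r$ preserves particle number. It is a direct sum of finite Hermitian matrices whose norms grow polynomially in that number. All operator functions and inequalities below are taken block by block, and coherent states lie in the domain of every operator used.

For valid $z$, write $\langle X\rangle=\langle g_z,Xg_z\rangle$. We have
$$Wg_z=\Phi(z)\otimes g_z,\qquad\langle\mathcal W(X)\rangle=\langle X\rangle,\qquad\mathcal W\Big(\sum_{r=0}^{t-1}S_r\Big)=I-S_t.\tag{4}$$
The last identity is a telescoping sum. The second implies $\langle S_r\rangle=0$ for $r\ge1$.

### 6.2 A moment bound

**Lemma 6.1.** *For valid $z$ and integers $r,q\ge1$ with $rq\le2t$,*
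$$\|S_r^{\,q}g_z\|\le2\cdot4^{-rq}.$$

*Proof.* Conjugate by the displacement unitary. Then $g_z$ becomes the vacuum and $W$ becomes $\Phi(z+a/\sqrt\lambda)$. By Lemma 5.1 and $\|\Phi(z)\|=1$,
$$(\mathcal W-\mathrm{id})(X)=\sum_{|\gamma|+|\gamma'|\ge1}\frac{c_\gamma c_{\gamma'}}{\lambda^{(|\gamma|+|\gamma'|)/2}}\,P_{\gamma'}(a)^\dagger(I\otimes X)P_\gamma(a).$$
Thus $S_r^{\,q}$ is a signed sum of products, each involving $M=rq$ pairs $(\gamma,\gamma')$ and having total degree $p\ge M$. The products of total degree $p$ have total $c$-weight at most the coefficient of $y^p$ in $e^{12QMy}$. That coefficient is at most $(12eQM/p)^p$.

When such a product acts on the vacuum, the particle number never exceeds $p$. Lemma 5.2 therefore applies with $n=p$ to each factor, or to its adjoint. Since $\nu(p)/p$ is decreasing,
$$\|S_r^{\,q}g_z\|\le\sum_{p\ge M}\Big(\frac{12eQM\nu(p)}{p\sqrt\lambda}\Big)^p\le\sum_{p\ge M}\Big(\frac{12eQ\,\nu(M)}{\sqrt\lambda}\Big)^p\le\sum_{p\ge M}4^{-p}.\qquad∎$$

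### 6.3 From the series to a channel

**Proposition 6.2.** *There is a channel from $\mathcal F$ to $\mathcal K$, independent of $\psi$, that maps $g_z$ to within trace distance $\sqrt{5\cdot2^{-t}}$ of $\Phi_\psi$ whenever $z$ is valid for $\psi$.*

*Proof.* For $1\le r<t$, let $q_r=\lceil t/r\rceil$, so that $t\le rq_r\le2t$. Define
$$G=\sum_{r=1}^{t-1}2^{-r}(2^rS_r)^{2q_r},\qquad S=G+\sum_{r=0}^{t-1}S_r,\qquad E=|S_t|+\mathcal W(G).$$
Every real $y$ satisfies $y+y^{2q}\ge-1$. Applying this to $2^rS_r$ gives
$$S\succeq I-\sum_{r=1}^{t-1}2^{-r}I\succeq0.$$
Lemma 6.1 gives $\langle G\rangle\le4\cdot4^{-t}$ and $\langle|S_t|\rangle\le2\cdot4^{-t}$. By (4),
$$\langle E\rangle\le6\cdot4^{-t},\qquad\langle S\rangle=1+\langle G\rangle\ge1.$$

Let $B=(I\otimes S^{1/2})W$. Then $B^\dagger B=I-S_t+\mathcal W(G)\preceq I+E$, so
$$\Lambda=B(I+E)^{-1/2}$$
is a contraction. Complete $\Lambda$ to a channel by adding further Kraus operators, and discard $\mathcal F$.

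Since $(\sqrt{1+y}-1)^2\le y$ for $y\ge0$,
$$\|Bg_z-\Lambda g_z\|=\big\|\Lambda\big((I+E)^{1/2}-I\big)g_z\big\|\le\sqrt{\langle E\rangle}\le\sqrt6\cdot2^{-t}.$$
Moreover, $Bg_z=\Phi(z)\otimes S^{1/2}g_z$ and $\|S^{1/2}g_z\|\ge1$. The output $\rho$ therefore satisfies
$$\langle\Phi_\psi|\rho|\Phi_\psi\rangle\ge(1-\sqrt6\cdot2^{-t})^2\ge1-5\cdot2^{-t}.$$
The claim follows from $\mathrm T(\rho,\Phi_\psi)^2\le1-\langle\Phi_\psi|\rho|\Phi_\psi\rangle$. ∎

## 7 The Algorithm

> **Algorithm 1** (Simulating $\mathcal A$ from conjugate pairs).
>
> Let $t=\lceil\log_2(20/\delta^2)\rceil$, let $\lambda$ be as in (3), and take $N=\lceil3\lambda\rceil$ pairs $\psi\otimes\bar\psi$.
>
> 1. Draw independent Poisson variables $n_1,n_2$ with mean $\lambda$. If either exceeds $N$, output a fixed state.
> 2. Place $\psi^{\otimes n_1}\otimes\bar\psi^{\otimes n_2}$ in $\mathcal F$, viewed as the tensor product of two Fock spaces over $\mathbb C^d$.
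> 3. Apply the channel of Proposition 6.2 and keep the output register of $\mathcal A$.

**Theorem 7.1.** $\mathsf S_*(Q,d,\delta)=O\big(Q^2(L+\sqrt{dL})\big)$.

*Proof.* **Correctness.** Without the cutoff in Step 1, Step 2 prepares the average of $|g_z\rangle\langle g_z|$ over $z=(e^{i\alpha}\psi,e^{i\alpha'}\bar\psi)$ with independent uniform phases. Every such $z$ is valid, so Proposition 6.2 gives error at most $\delta/2$. By the Chernoff bound, the cutoff is triggered with probability at most $2e^{-\lambda}\le\delta/2$.

**Complexity.** Substitute $t=O(L)$ into (3). ∎

Together with (1), this proves the upper bounds in Theorems 1.1 and 1.2.

**Remark 7.2.** The algorithm may also query $R_{\bar\psi}$: exchange $z_1$ and $z_2$ in those gates. For $r$ unknown states and $Q$ queries in total, take $m=2rd$, with two blocks per state. The same proof then uses $O(Q^2(L+\sqrt{rdL}))$ pairs of each state.

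## 8 Optimality

Let $N$ be the number of samples used by a simulator, and put $k=\max\{1,N/Q^2\}$. We use the states
$$x=\cos\theta\,|0\rangle+\sin\theta\,|\phi\rangle,\qquad\phi\perp|0\rangle,\qquad u=\tan^2\theta.$$
Grover's iteration satisfies
$$(R_xR_0)^Q|0\rangle=\cos(2Q\theta)|0\rangle+\sin(2Q\theta)|\phi\rangle .$$

### 8.1 Lower bounds for one output bit

Accepting on outcome $0$ gives acceptance probability $f=\cos^2(2Q\theta)$. Call a test on $N$ samples *accurate* if its acceptance probability is within $\delta$ of $f$. The statements about accurate tests hold for every real $Q\ge1$.

The function $f$ vanishes at $\theta_0=\pi/(4Q)$, and $u_0:=\tan^2\theta_0\le1/Q^2$.

**Lemma 8.1.** *A test that is accurate at $\theta=0$ and at one state with $\theta=\theta_0$ has $N\ge Q^2L/3$. In particular, $k\le2N/Q^2$.*

*Proof.* The two $N$-copy states have trace distance at least $1-2\delta$. Their squared overlap $(1+u_0)^{-N}$ is therefore at most $4\delta$. Hence $N\ge Q^2\ln(1/(4\delta))\ge Q^2L/3$. ∎

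Now write $u=u_0e^y$ with $0\le y\le1$. Then $d\theta/dy=\sin(2\theta)/4$, with $\theta\le\sqrt e\,\theta_0$ and $2\theta\le2\arctan\sqrt e<2.1$. This derivative thus lies in $[\theta_0/5,\theta_0]$. Since $\sqrt f=\sin(2Q(\theta-\theta_0))$,
$$y/5\le\sqrt{f(y)}\le2y.\tag{5}$$

**Lemma 8.2.** *Suppose $P(y)=\sum_\ell q_\ell(y)p_\ell(y)$ is within $\delta$ of $f(y)$ on $[0,1]$, where*

1. *$(q_\ell(y))_\ell$ is a probability distribution, and each $(1+u)^Nq_\ell$ is a polynomial in $u$ with nonnegative coefficients;*
2. *each $p_\ell$ is nonnegative, and $\sqrt{p_\ell}$ is $\frac1{20}$-Lipschitz in $y$.*

*Then $k\ge10^{-7}/\delta$.*

*Proof.* Let $A(y)=\big(\sum_\ell q_\ell(y)p_\ell(0)\big)^{1/2}$. Minkowski's inequality gives $|A(y)-\sqrt{P(y)}|\le y/20$, so
$$|A(y)-\sqrt{f(y)}|\le y/20+\sqrt\delta.\tag{6}$$
The function $(1+u)^NA^2$ is log-convex in $y$. With $h=1/(2\sqrt k)$, this gives
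$$A(h)^4\le A(0)^2A(2h)^2\Big(1+\frac{u_0(e^h-1)^2}{(1+u_0e^h)^2}\Big)^N\le e\,A(0)^2A(2h)^2,$$
where we used $e^h-1\le2h$ and $Nu_0\le k$.

If $\sqrt\delta>h/20$, the claim holds. Otherwise (5) and (6) give $A(0)\le\sqrt\delta$, $A(h)\ge h/10$ and $A(2h)\le5h$. Then $h^2/100\le10h\sqrt\delta$, so $\delta\ge1/(4\cdot10^6k)$. ∎

**Theorem 8.3.** *A test that is accurate on all states $\cos\theta|0\rangle+e^{i\alpha}\sin\theta|1\rangle$ has $N=\Omega(Q^2/\delta)$.*

*Proof.* Averaging over $\alpha$ leaves a mixture of fixed symmetric states, indexed by Hamming weight $\ell$, with probabilities $q_\ell=\binom N\ell u^\ell(1+u)^{-N}$. Apply Lemma 8.2 with constant $p_\ell$, and then Lemma 8.1. ∎

With (1), this proves Theorem 1.3.

Theorem 1.5 of [TWZ25] concerns circuits with $q$ queries to a state-preparation unitary for a mixed state $\sigma$ and to its inverse. It simulates their output, averaged over a distribution of such unitaries, to trace distance $\delta$ from $O(q^2/\delta)$ copies of $\sigma$.

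**Corollary 8.4.** *For $q\ge3$, any such simulation needs $\Omega(q^2/\delta)$ copies, even for diagonal qubit states and one output bit.*

*Proof.* Take $\sigma=\mathrm{diag}(\cos^2\theta,\sin^2\theta)$ and $j=\lfloor(q-1)/2\rfloor$. After $j$ rounds of amplitude amplification [BHMT02], outcome $0$ has probability $\cos^2((2j+1)\theta)$, whichever preparation unitary is used. Dephasing the states of Theorem 8.3 produces $\sigma$, so that theorem applies with $Q=j+\frac12$. ∎

**Proposition 8.5.** *If a test is accurate for all real $x\in\mathbb R^d$, then $k>\sqrt d/100$ or $k\ge10^{-7}/\delta$.*

*Proof.* Assume $k\le\sqrt d/100$, so that $d\ge10^4$, and put $D=d-1$. Let $w_{\ell,j}=\binom N{\ell+2j}c_{\ell,j}$. By Fact 4.2, the vectors
$$(1+u)^{-N/2}\bigoplus_\ell\ Y_\ell(\phi)\otimes\sum_j\sqrt{w_{\ell,j}}\;u^{\ell/2+j}|j\rangle$$
have the same inner products as the vectors $x^{\otimes N}$. We may therefore regard them as the input of the test.

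Average over $\phi$. The state becomes block diagonal in $\ell$. Block $\ell$ has probability
$$q_\ell=(1+u)^{-N}\sum_jw_{\ell,j}u^{\ell+2j},$$
and it contains a maximally mixed state tensored with the unit vector $v_\ell(y)\propto\sum_j\sqrt{w_{\ell,j}}\,u^j|j\rangle$. The acceptance probability is thus $\sum_\ell q_\ell p_\ell$, where $p_\ell=\|M_\ell^{1/2}v_\ell\|^2$ for some fixed $0\preceq M_\ell\preceq I$.

Let $\pi_j=|\langle j|v_\ell\rangle|^2$. With $r=\ell+2j$,
$$\frac{\pi_{j+1}}{\pi_j}=\frac{(N-r)(N-r-1)\,u^2}{4(j+1)(\ell+j+D/2)}\le\frac s{j+1},\qquad s:=\frac{e^2k^2}{2D}\le10^{-3}.$$
Consequently $\mathbb E_\pi j\le s$ and $\mathbb E_\pi j(j-1)\le s^2$, and
$$\|dv_\ell/dy\|^2=\mathrm{Var}_\pi(j)\le s+s^2\le1/400.$$
So $\sqrt{p_\ell}$ is $\frac1{20}$-Lipschitz, and Lemma 8.2 applies. ∎

### 8.2 Lower bounds beyond the threshold

**Proposition 8.6.** *If $N=\mathsf S_{\mathbb R}(Q,d,\delta)$, then*
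$$L=O\big((1+k^2/d)\ln(36k/L)\big).$$

*Proof.* Consider the algorithm with output
$$\Phi_x=\sqrt{1/3}\,|0\rangle|0\rangle+\sqrt{2/3}\,|1\rangle(R_xR_0)^Q|0\rangle .$$
Its overlap with the output $\Phi_0$ at $x=|0\rangle$ is $\kappa=(1+2\cos2Q\theta)/3$.

**Step 1: the simulator approximates $1/\kappa$.** Let $V$ be a Stinespring isometry of the simulator. Then $Vx^{\otimes N}$ is within $\sqrt\delta$ of $\Phi_x\otimes\chi_x$ for some $\|\chi_x\|\le1$. Since $V$ preserves inner products,
$$|\kappa\langle\chi_0,\chi_x\rangle-\cos^N\theta|\le2\sqrt\delta.$$
Put $\xi=\sqrt3\,V^\dagger(|0\rangle|0\rangle\otimes\chi_0)$. Then $\|\xi\|\le\sqrt3$, and $\langle\xi,x^{\otimes N}\rangle$ is within $\sqrt{3\delta}$ of $\langle\chi_0,\chi_x\rangle$. Divide by $\cos^N\theta$ and average over $\phi$ to get
$$|\kappa\,p(u)-1|\le4\sqrt\delta\,(1+u)^{N/2},\qquad p(u):=\big\langle\xi,\ \mathbb E_\phi(|0\rangle+\sqrt u\,\phi)^{\otimes N}\big\rangle.\tag{7}$$
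Odd powers of $\phi$ average to zero, so $p$ is a polynomial. For independent uniform $\phi,\phi'$ we have $\mathbb E\langle\phi,\phi'\rangle^{2j}\le(2j-1)!!/(d-1)^j$. Hence, for complex $u$,
$$|p(u)|^2\le3\,\mathbb E\big(1+|u|\langle\phi,\phi'\rangle\big)^N\le3\exp\Big(\frac{N^2|u|^2}{2(d-1)}\Big).\tag{8}$$

**Step 2: a polynomial that is small near zero.** Put $\zeta=Q^2u$ and $F(\zeta)=(1+u)^Q(\kappa p-1)$. This is a polynomial, because $(1+u)^Q\cos2Q\theta=\sum_j\binom{2Q}{2j}(-u)^j$. Let $b=L/(3k)$, which is at most $1$ by Lemma 8.1. We record three properties of $F$.

- By (7), $|F|\le11e^{-L/3}$ on $[0,b]$.
- By (8), $|F|\le M:=3\exp(24+288k^2/d)$ on the disc $|\zeta|\le24$.
- At $\zeta_1=Q^2\tan^2(\pi/(3Q))\in[1,3]$ we have $\kappa=0$, so $|F(\zeta_1)|\ge1$.

**Step 3: continuation.** Let $F_J$ be the Taylor truncation of $F$ to degrees below $J=\lceil\log_2(8M)\rceil$. Cauchy's estimates give $|F-F_J|\le2M(|\zeta|/24)^J$ for $|\zeta|\le12$. Applying Fact 4.3 to $F_J$,
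$$1\le2M\,8^{-J}+(12/b)^J\big(11e^{-L/3}+2M(b/24)^J\big)\le\tfrac12+11\,(12/b)^Je^{-L/3}.$$
Thus $L/3\le\ln22+J\ln(36k/L)$, where $J=O(1+k^2/d)$ and $36k/L\ge12$. ∎

**Theorem 8.7.** $\displaystyle\mathsf S_{\mathbb R}(Q,d,\delta)=\Omega\Big(Q^2\min\Big\{\frac1\delta,\ L+\sqrt{\frac{dL}{\ln(2+d/L)}}\Big\}\Big).$

*Proof.* Let $N=\mathsf S_{\mathbb R}(Q,d,\delta)$. By Lemma 8.1, $k\ge L/3$, and it suffices to bound $k$. Proposition 8.5 gives $k=\Omega(\min\{1/\delta,\sqrt d\})$, which settles the case $\delta\ge d^{-1/2}$.

Otherwise $k=\Omega(\sqrt d)$, and we show that $k=\Omega\big(\sqrt{dL/\ln(2+d/L)}\big)$. If $L\ge d$ or $k\ge d$, then $k=\Omega(\sqrt{dL})$ already. In the remaining case, Proposition 8.6 gives $L=O\big((k^2/d)\ln(2+d/L)\big)$, as required. ∎

### 8.3 A matching lower bound for two queries

**Theorem 8.8.** *If $\delta\le d^{-2}$, then $\mathsf S_{\mathbb R}(2,d,\delta)=\Omega(L+\sqrt{dL})$.*

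*Proof.* In view of Lemma 8.1, it suffices to prove $N=\Omega(\min\{d,\sqrt{dL}\})$ for $d$ above an absolute constant. By restricting to a subspace, assume that $d$ is even.

Let $Z=I_{d/2}\oplus(-I_{d/2})$. The algorithm takes a copy of $x$ and outputs $R_xZx$. On real unit vectors, this output agrees with the cubic polynomial
$$\Psi(z)=(z^{\mathsf T}z)Zz-2(z^{\mathsf T}Zz)z=\big((3\alpha_2-\alpha_1)z_1,\ (\alpha_2-3\alpha_1)z_2\big),$$
where $z_1,z_2$ are the two halves of $z\in\mathbb C^d$ and $\alpha_i=z_i^{\mathsf T}z_i$.

**Step 1: the simulator also works on typical complex states.** Let $V$ be its Stinespring isometry, and define
$$H(z)=2^{-1/2}(I-\mathrm{SWAP})\big(\Psi(z)\otimes Vz^{\otimes N}\big),$$
where SWAP exchanges the first register with the simulator's output. This polynomial is homogeneous of degree $n=N+3$. For unit $z$ with $\Psi(z)\neq0$,
$$\|H(z)\|^2=\|\Psi(z)\|^2\,\eta(z),$$
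where $\eta(z)$ is one minus the squared fidelity of the output with the normalized $\Psi(z)$. In particular, $\|H(x)\|^2\le\delta$ for real unit $x$.

Write $H=\sum_{|\mu|=n}H_\mu z^\mu$. Its second moment under the standard complex Gaussian is $\sum_\mu\mu!\,\|H_\mu\|^2$. Under the standard real Gaussian the second moment is at least as large, because the degree-$n$ Hermite components alone contribute this amount. Dividing by the radial moments gives, for $z$ uniform on the complex sphere,
$$\mathbb E\|H(z)\|^2\le\delta\prod_{i=0}^{n-1}\frac{d+2i}{d+i}\le\delta\,e^{n^2/(2d)}.\tag{9}$$

**Step 2: the target is too sensitive.** As $d\to\infty$, each $\|z_i\|^2$ tends to $1/2$ in probability. By the central limit theorem, $\sqrt d(\alpha_1,\alpha_2)$ tends in distribution to a pair of independent nondegenerate complex Gaussians. The linear forms $3\alpha_2-\alpha_1$ and $\alpha_2-3\alpha_1$ are linearly independent. So there is a constant $c_0>0$ such that, for large $d$ and each $i\in\{1,2\}$, the following event has probability at least $c_0$:
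$$\|\Psi(z)\|^2\ge1/d,\quad\text{and half }i\text{ carries at least }99\%\text{ of }\|\Psi(z)\|^2.$$

Suppose first that $100\,d\,\delta\,e^{n^2/(2d)}\le c_0/2$. By (9) and Markov's inequality, each event contains a set of measure at least $c_0/2$ on which $\eta\le0.01$. Let $P(z)$ be the probability that the simulator's output is found in the first half. Then $P\ge0.89$ on one set and $P\le0.11$ on the other, so $\mathrm{Var}\,P=\Omega(1)$.

On the other hand, $P$ is $\sqrt N$-Lipschitz, because $\mathrm T(z^{\otimes N},z'^{\otimes N})\le\sqrt N\|z-z'\|$. The Poincaré inequality on $S^{2d-1}$ gives $\mathrm{Var}\,P\le N/(2d-1)$. Hence $N=\Omega(d)$.

In the opposite case, $n^2>2d\ln\big(c_0/(200\,d\,\delta)\big)$. Since $d\le\delta^{-1/2}$ and $d$ is large, this is $\Omega(dL)$. Hence $N=\Omega(\sqrt{dL})$. ∎

## 9 Conclusion

For fixed-input algorithms, the bound $O(Q^2/\delta)$ of [WZ24] is optimal for complex states, and for real states or conjugate pairs whenever $\delta\ge d^{-1/2}$. At smaller errors, real amplitudes or conjugate samples reduce the cost to $O(Q^2(L+\sqrt{dL}))$, which is optimal up to a factor $O(\sqrt{\log d})$. Three questions remain.

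1. What is the exact order for $e^{-d}<\delta<d^{-1/2}$? Theorem 1.2 determines it only for bounded $Q\ge2$ and $\delta\le d^{-2}$.
2. Can the channel of Proposition 6.2 be implemented in time polynomial in $N$ and the size of $\mathcal A$?
3. For one output bit and real states, Section 8.1 gives $\Omega(Q^2\min\{1/\delta,\ L+\sqrt d\})$. Is this bound attained?
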